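# SECOND-ORDER NECESSARY CONDITIONS FOR $C^1$ MULTIOBJECTIVE PROBLEMS AND OSGOOD'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local weakly efficient solutions of finite-dimensional constrained multiobjective problems with $C^1$ data. Let $s$ be the corank of the Jacobian of the objectives and active constraints. The multiplier in the second-order rule of Guerraggio, Luc and Minh can be chosen so that Hessians of mollified Lagrangians are asymptotically nonnegative on a subspace of codimension at most $s-1$ in the kernel of the Jacobian. If $s\ge2$, the equality constraints are regular, and the Jacobian has at the solution a modulus of continuity $\omega$ with $\int_0dr/\omega(r)=\infty$, the bound improves to $s-2$, which is optimal. For every concave modulus with a convergent integral, the bound $s-2$ fails, already for two objectives on the plane.

*Mathematics Subject Classification.* 90C29, 90C46, 49J52.

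*Key words and phrases.* Weakly efficient solution, second-order condition, approximate Hessian, index, Osgood condition.

## 1. Introduction

Second-order necessary conditions for nonsmooth multiobjective problems are usually tested one direction at a time. For $C^1$ data, Guerraggio, Luc and Minh [9, Theorem 3.1] attach to each suitable tangent direction a multiplier and a matrix satisfying a second-order inequality. The matrix comes from an approximate Hessian in the sense of Jeyakumar and Luc [11], or from its recession cone. Later rules use second-order directional derivatives [8, 10], mollified derivatives [5] or limiting second-order subdifferentials [13], and they too are directional.

For $C^2$ data one also has information on whole subspaces. Let $s$ be the corank of the Jacobian of the objective and the active constraints. Arutyunov [2] showed that it suffices to use multipliers for which the Hessian of the Lagrangian has at most $s-1$ negative eigenvalues on the kernel of this Jacobian; see also [3]. When $s=2$, Yuan's lemma on two quadratic forms [14] removes the last negative eigenvalue under the Mangasarian–Fromovitz condition (Baccari and Trad [4]). The same conclusion is known under weaker assumptions on the rank near the solution [1, 12]. These results all need twice differentiable data.

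The aim of this note is to strengthen the rule of [9] by bounds of this kind when the gradients need not be Lipschitz, and to find the regularity on which the bounds depend. We define the index of a multiplier by mollification and prove the following.

* For all $C^1$ data, with no constraint qualification and any solid closed convex pointed ordering cone, multipliers of index at most $s-1$ suffice.
* Suppose that $s\ge2$, the equality constraints are regular, and the Jacobian has at the solution a modulus of continuity satisfying Osgood's condition $\int_0dr/\omega(r)=\infty$. Then multipliers of index at most $s-2$ suffice. This bound cannot be lowered for any $s$.
* For every concave modulus violating Osgood's condition, the bound $s-2$ fails for an unconstrained problem with $s=2$.

The threshold given by the last two statements is the main contribution. For instance, the gain of one unit in Yuan's lemma persists for $\omega(r)=r\log(1/r)$. It is lost for $\omega(r)=r\log^{1+\varepsilon}(1/r)$ and for every Hölder exponent below one.

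Section 2 introduces the Hessian matrices we use and compares them with approximate Hessians. Section 3 contains the necessary conditions, and Section 4 two consequences. The examples of Section 5 establish sharpness.

## 2. Mollified Hessian matrices

Let $F:\mathbb R^n\to\mathbb R^p$ be of class $C^1$, and fix $x_0$. Choose a smooth nonnegative kernel with compact support and integral one. Let $F_\sigma$ be the convolution of $F$ with this kernel at scale $\sigma>0$. Then $F_\sigma\to F$ and $\nabla F_\sigma\to\nabla F$ locally uniformly as $\sigma\downarrow0$. Generalized derivatives built in this way were studied in [6], and at second order in [5].

The recession cone $A_\infty$ of a set $A$ is the set of limits of sequences $t_ia_i$ with $a_i\in A$ and $t_i\downarrow0$. Put
$$\mathcal H_\delta=\overline{\rm co}\{\nabla^2F_\sigma(x):|x-x_0|\le\delta,\ 0<\sigma\le\delta\},\qquad \mathcal H=\bigcap_{\delta>0}\mathcal H_\delta,\qquad \mathcal H^\infty=\bigcap_{\delta>0}(\mathcal H_\delta)_\infty .$$
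If $F$ is $C^2$, then $\mathcal H=\{\nabla^2F(x_0)\}$ and $\mathcal H^\infty=\{0\}$. The definitions give the following compactness property.

**(C)** If $M_i\in\mathcal H_{\delta_i}$ and $\delta_i\to0$, then along a subsequence either $M_i\to M\in\mathcal H$, or $|M_i|\to\infty$ and $M_i/|M_i|\to M_*\in\mathcal H^\infty\setminus\{0\}$.

Following [9, 11], a closed set $\partial^2F(x)$ of $p\times n\times n$ matrices is an *approximate Hessian* at $x$ if it has this property: for every $p\times n$ matrix $A$ and every $u\in\mathbb R^n$, the upper Dini derivative of $\langle A,\nabla F(\cdot)\rangle$ at $x$ in the direction $u$ is at most $\sup_{N\in\partial^2F(x)}\langle A,Nu\rangle$. The map $\partial^2F$ is upper semicontinuous at $x_0$ if, for each $\varepsilon>0$, its values near $x_0$ lie in the $\varepsilon$-neighborhood of $\partial^2F(x_0)$.

**Proposition 2.1.** *Let $\partial^2F$ be an approximate Hessian map, upper semicontinuous at $x_0$. Let $\alpha\in\mathbb R$, $\lambda\in\mathbb R^p$ and $u\in\mathbb R^n$. Suppose that*
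$$\alpha+\langle\lambda,M(u,u)\rangle\ge0\ \text{ for some }M\in\mathcal H,\quad\text{or}\quad\langle\lambda,M_*(u,u)\rangle\ge0\ \text{ for some }M_*\in\mathcal H^\infty\setminus\{0\}.$$
*Then the same statement holds with $\overline{\rm co}\,\partial^2F(x_0)$ and $({\rm co}\,\partial^2F(x_0))_\infty$ in place of $\mathcal H$ and $\mathcal H^\infty$.*

*Proof.* Write $D=\overline{\rm co}\,\partial^2F(x_0)$ and $\phi(A,v)=\sup_{N\in D}\langle A,Nv\rangle$. Suppose that $\phi(A,v)<\infty$, and let $\varepsilon>0$. Near $x_0$, the upper Dini derivative of the continuous function $\langle A,\nabla F(\cdot)\rangle$ in the direction $v$ is at most $\phi(A,v)+\varepsilon$. The same bound therefore holds for its difference quotients, and hence for the derivatives of its mollifications. It follows that
$$\langle A,Mv\rangle\le\phi(A,v)\quad(M\in\mathcal H),\qquad\langle A,M_*v\rangle\le0\quad(M_*\in\mathcal H^\infty).\tag{1}$$

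Put $A_0=\lambda u^T$. We may assume that $\langle A_0,N_*u\rangle<0$ for all unit $N_*\in D_\infty$, since otherwise the conclusion holds. By compactness, this strict inequality persists for $(A,v)$ near $(A_0,u)$. For such pairs, maximizing sequences are bounded, so $\phi(A,v)$ is finite and attained.

Suppose that $M_*\in\mathcal H^\infty$ and $\langle A_0,M_*u\rangle\ge0$. By (1), the bilinear form $\langle A,M_*v\rangle$ has a local maximum at $(A_0,u)$. This forces $M_*=0$. Thus the first alternative of the hypothesis holds, and by (1) a matrix attaining $\phi(A_0,u)$ has the required property. □

Statements about subspaces cannot be made with an arbitrary approximate Hessian. For the zero function on $\mathbb R^2$, the constant set $\{U-\frac12I:U\text{ an orthogonal reflection}\}$ is an approximate Hessian, yet every matrix in its convex hull has trace $-1$. This is why we work with $F_\sigma$.

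## 3. Necessary conditions

Let $C\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and let $C'$ be its positive polar cone. Consider the problem
$$\text{(CP)}\qquad\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\in S,$$
where $f,g,h$ are $C^1$ maps from $\mathbb R^n$ to $\mathbb R^m,\mathbb R^k,\mathbb R^l$, and $S\subset\mathbb R^n$ is arbitrary. A feasible point $x_0$ is a *local weakly efficient solution* if no nearby feasible $x$ satisfies $f(x)-f(x_0)\in-{\rm int}\,C$. We discard the inactive inequalities, so that $g(x_0)=0$, and put
$$F=(f-f(x_0),g,h),\qquad p=m+k+l,\qquad K=-(C\times\mathbb R^k_+\times\{0\}).$$

Fix a subspace $Z\subset\mathbb R^n$ with $S+Z=S$. The choice $Z=\{0\}$ is always allowed. The principal case, described in the introduction, is $S=Z=\mathbb R^n$. Set
$$Y=\nabla F(x_0)Z,\quad E=Z\cap\ker\nabla F(x_0),\quad s=p-\dim Y,\quad s_h=l-\dim\nabla h(x_0)Z,$$
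$$\Lambda=\{\lambda\in Y^\perp:\ |\lambda|=1,\ \langle\lambda,b\rangle\le0\text{ for all }b\in K\}.$$
For $Z=\mathbb R^n$, the set $\Lambda$ consists of the normalized Fritz John multipliers.

We say that $\lambda\in\Lambda$ has *index at most $j$*, and write $\lambda\in\Lambda_j$, if there are sequences $x_i\to x_0$, $\lambda_i\to\lambda$, $\sigma_i\downarrow0$, $\varepsilon_i\downarrow0$ and subspaces $\Pi_i\subset Z$ such that
$$\langle\lambda_i,\nabla^2F_{\sigma_i}(x_i)(u,u)\rangle\ge-\varepsilon_i|u|^2\qquad(u\in\Pi_i),\tag{2}$$
and $\Pi_i$ converges to a subspace $\Pi\subset E$ with $\dim E-\dim\Pi\le j$.

A diagonal argument shows that $\Lambda_j$ is compact. By (C), each $\lambda\in\Lambda_j$ admits a single matrix $M\in\mathcal H\cup(\mathcal H^\infty\setminus\{0\})$ with
$$\langle\lambda,M(u,u)\rangle\ge0\qquad\text{for all }u\in\Pi.\tag{3}$$
For $C^2$ data, $\lambda\in\Lambda_j$ means that the Hessian of the Lagrangian has at most $j$ negative eigenvalues on $E$.

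An *Osgood function* is a positive nondecreasing function $\omega$ on an interval $(0,r_0]$ with $\int_0^{r_0}dr/\omega(r)=\infty$. Our regularity condition compares $\nabla F$ only with its value at $x_0$.

**(O)** There is an Osgood function $\omega$ such that $|\nabla F(x)-\nabla F(x_0)|\le\omega(|x-x_0|)$ for $x\ne x_0$ near $x_0$.

As in [9], $T_2(S,x_0)$ is the set of pairs $(u,v)$ such that $x_0+t_iu+\frac12t_i^2v+o(t_i^2)\in S$ for some $t_i\downarrow0$. Finally, let
$$\Gamma=\Big\{\lim_{i\to\infty}\frac{F(x_i)-b_i}{t_i}:\ x_i\in S,\ x_i\to x_0,\ b_i\in K,\ t_i\downarrow0\Big\}.$$
This cone contains $0$. It also contains all limits of second-order difference quotients $2t_i^{-2}(F(x_i)-t_i\nabla F(x_0)u)$ with $x_i\in S$, $x_i\to x_0$ and $\nabla F(x_0)u\in K$.

**Theorem 3.1.** *Let $x_0$ be a local weakly efficient solution of* (CP) *with $C^1$ data. Then $s\ge1$. Put $j=s-2$ if* (O) *holds and $s\ge s_h+2$, and put $j=s-1$ otherwise. Then:*

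(i) *For every $y\in\Gamma$ there is $\lambda\in\Lambda_j$ with $\langle\lambda,y\rangle\ge0$. In particular, $\Lambda_j\ne\emptyset$.*

(ii) *For every $(u,v)\in T_2(S,x_0)$ with $\nabla F(x_0)u\in K$, there is $\lambda\in\Lambda_j$ such that $\langle\lambda,\nabla F(x_0)u\rangle=0$ and either*
$$\langle\lambda,\nabla F(x_0)v+M(u,u)\rangle\ge0\quad\text{for some }M\in\mathcal H,$$
*or*
$$\langle\lambda,M_*(u,u)\rangle\ge0\quad\text{for some }M_*\in\mathcal H^\infty\setminus\{0\}.$$

Both values of $j$ come from the next lemma. Its proof minimizes a ratio of two coordinates of $F$, an idea familiar from theorems of Finsler type on pairs of quadratic forms [7]. The primitive of $1/\omega$, which is Osgood's device in the uniqueness theory of differential equations, keeps the minimizer near $x_0$. The penalization and the limit of kernels follow Arutyunov's method [2].

In the lemma, $F$ is any $C^1$ map, $K$ is any closed convex cone, and $0=x_0\in S=S+Z$. The objects $Y,E,s,\Gamma,\Lambda_j$ are defined by the formulas above.

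**Lemma 3.2.** *Let $e\in\mathbb R^p$ satisfy*
$$F(x)-b\ne te\qquad\text{for all }x\in S\text{ near }0,\ b\in K,\ t>0.\tag{4}$$
*Let $y\in\Gamma$ be such that $e$ and $y$ are linearly independent modulo $Y$. Suppose that a linear functional $w$ and an Osgood function $\omega$ satisfy $w(e)=w(y)=1$ and*
$$|w(\nabla F(x)u)|\le\omega(r)|u|\qquad(u\in Z,\ |x|\le r)\tag{5}$$
*for all small $r>0$. Then $\langle\lambda,y\rangle\ge0$ for some $\lambda\in\Lambda_{s-2}$.*

*Proof.* We may assume that $\omega(r)\ge r$, because $\max\{\omega(r),r\}$ is again an Osgood function. Indeed, either it equals $\omega$ near $0$, or $\omega(r_i)<r_i$ along a sequence $r_i\downarrow0$. In the latter case each interval $[r_i/2,r_i]$ contributes at least $1/2$ to the integral.

Choose a linear functional $z$ with $z(e)=0$ and $z(y)=1$. Below, $c$ denotes positive constants depending only on $e,y,w,z$.

*Step 1: an auxiliary minimum.* Fix $\varepsilon\in(0,\frac12)$. Take $\delta\in(0,\varepsilon)$ such that (4) holds for $|x|\le\delta$ and (5) holds for $r\le\delta$. By Osgood's condition there is $\rho\in(0,\delta/2)$ for which
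$$\psi(r)=\varepsilon\int_{2\rho}^r\frac{d\xi}{\omega(\xi)}$$
satisfies $\psi(\delta)>2$. Since $y\in\Gamma$ and $w(y)=1$, there are $\bar x\in S$, $\bar b\in K$ and $t\in(0,\rho^2]$ such that
$$|\bar x|\le\rho,\quad F(\bar x)-\bar b=t\bar y,\quad w(\bar y)=1,\quad|\bar y-y|\le\varepsilon,\quad|z(\bar y)-1|\le\varepsilon.$$
Let $V$ be the plane spanned by $e$ and $\bar y$, and let $\tau$ be the orthogonal projection onto $V^\perp$.

For $(x,b)\in X:=(\bar x+Z)\times K$, put
$$G=F(x)-b,\qquad r=2\big(\rho^2+|x-\bar x|^2+|b-\bar b|\big)^{1/2}.$$
The segment $[\bar x,x]$ lies in $S$ and in the ball of radius $r$ about $0$. We minimize
$$\Psi=\frac{z(G)+\varepsilon t}{w(G)}+\psi(r)$$
over the points of $X$ satisfying
$$\tau G=0,\qquad w(G)>0,\qquad z(G)\ge0,\qquad r\le\delta.$$
The point $(\bar x,\bar b)$ is admissible and has value $z(\bar y)+\varepsilon<2$. On the sublevel set $\{\Psi\le2\}$ we have $w(G)\ge\varepsilon t/2$, so this set is compact. Hence there is a minimizer $(x^*,b^*)$, with value $q\le z(\bar y)+\varepsilon$. Write $G^*,r^*$ for the corresponding values of $G,r$.

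We have $r^*<\delta$, since $\psi(\delta)>2$. We also have $z(G^*)>0$, since otherwise $G^*=w(G^*)e$, contrary to (4). Thus the three inequality constraints are inactive.

Put $\gamma=\varepsilon/\omega(r^*)$. By (5) and the inequality $\omega(r)\ge r$,
$$w(G^*)\le t+|x^*-\bar x|\,\omega(r^*)+|w|\,|b^*-\bar b|\le c\,r^*\omega(r^*).$$
Consequently
$$\gamma\,w(G^*)\le c\varepsilon r^*,\qquad\gamma\,|w(\nabla F(x^*)u)|\le\varepsilon|u|\quad(u\in Z).\tag{6}$$
Since $\omega$ is nondecreasing, $\psi(r)\le\ell(r):=\psi(r^*)+\gamma(r-r^*)$. Therefore the function
$$\Phi=z(G)+\varepsilon t+(\ell(r)-q)\,w(G)$$
vanishes at $(x^*,b^*)$ and is nonnegative at nearby points of $X$ with $\tau G=0$.

*Step 2: penalization and smoothing.* On a small compact neighborhood of $(x^*,b^*)$ in $X$, consider
$$\Phi+\nu|\tau G|^2+\varepsilon|x-x^*|^2+\varepsilon|b-b^*|^2,\qquad\nu=1,2,\dots$$
Replace $F$ by $F_{\sigma_\nu}$, where $\sigma_\nu\le1/\nu$ is so small that this function changes by at most $1/\nu$. Let $(x_\nu,b_\nu)$ minimize the resulting function. Every cluster point satisfies $\tau G=0$ and $\Phi+\varepsilon|x-x^*|^2+\varepsilon|b-b^*|^2\le0$. Hence $(x_\nu,b_\nu)\to(x^*,b^*)$, and for large $\nu$ these points are local minimizers on $X$.

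Write $G_\nu=F_{\sigma_\nu}(x_\nu)-b_\nu$, $J_\nu=\nabla F_{\sigma_\nu}(x_\nu)$ and $r_\nu=r(x_\nu,b_\nu)$. These converge to $G^*$, $\nabla F(x^*)$ and $r^*$. Define the linear functional
$$\mu=z+(\ell(r_\nu)-q)\,w+2\nu\langle\tau G_\nu,\cdot\rangle.$$
The function $r$ is smooth in $x$, with $|\nabla_xr|\le2$ and $\nabla_x^2r\le(4/r)I$. Its one-sided derivative with respect to $b$ in a direction $b'$ is at most $2|b'|/r$.

We use the first-order conditions for the variations $x_\nu+\alpha u$ with $u\in Z$, and $b_\nu+\alpha b'$ with $b'\in K$, $\alpha\ge0$. Together with (6), they give, for large $\nu$,
$$|\mu(J_\nu u)|\le c\varepsilon|u|\quad(u\in Z),\qquad\mu(b')\le c\varepsilon|b'|\quad(b'\in K).\tag{7}$$

The subspace $\Pi_\nu=\{u\in Z:J_\nu u\in V\}$ has dimension at least $\dim Z-p+2$. For $u\in\Pi_\nu$ the term $2\nu|\tau J_\nu u|^2$ vanishes, so the second-order condition in $x$ reads
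$$\mu\big(\nabla^2F_{\sigma_\nu}(x_\nu)(u,u)\big)+2\gamma\langle\nabla_xr,u\rangle\,w(J_\nu u)+\gamma\,w(G_\nu)\nabla_x^2r(u,u)+2\varepsilon|u|^2\ge0.$$
By (6), for large $\nu$,
$$\mu\big(\nabla^2F_{\sigma_\nu}(x_\nu)(u,u)\big)\ge-c\varepsilon|u|^2\qquad(u\in\Pi_\nu).\tag{8}$$
Finally, $\tau G_\nu\perp V$ and $\ell(r_\nu)\to\psi(r^*)\ge0$. Thus, for large $\nu$,
$$\mu(\bar y)=z(\bar y)+\ell(r_\nu)-q\ge-2\varepsilon,\qquad\mu(\bar y-e)=z(\bar y)\ge\tfrac12.\tag{9}$$
The second relation gives $|\mu|\ge1/c$.

*Step 3: passage to the limit.* For each $\varepsilon$, fix $\nu$ so large that (7)–(9) hold and
$$\sigma_\nu\le\varepsilon,\qquad|x_\nu|\le2\varepsilon,\qquad|J_\nu-\nabla F(x^*)|\le\varepsilon.$$
Let $\varepsilon\downarrow0$ along a sequence for which $\mu/|\mu|\to\lambda$ and $\Pi_\nu\to\Pi$. By (7) and (9), $\lambda\in\Lambda$ and $\langle\lambda,y\rangle\ge0$. Moreover,
$$\nabla F(0)\Pi\subset{\rm span}\{e,y\}\cap Y=\{0\},$$
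so $\Pi\subset E$. Since $\dim E=\dim Z-p+s$, the codimension of $\Pi$ in $E$ is at most $s-2$. Dividing (8) by $|\mu|$ gives (2). □

*Proof of Theorem 3.1.* Take $x_0=0$. By weak efficiency, (4) holds for every $e$ in
$$K_0=-({\rm int}\,C\times{\rm int}\,\mathbb R^k_+\times\{0\}).$$

We first show that $\Gamma\not\subset Y$, which also gives $s\ge1$. Fix $e\in K_0$. Since $-e\in\Gamma$, we may assume that $e\in Y$. Let $\pi$ be the orthogonal projection onto $Y$. The map $\pi F:Z\to Y$ is a submersion at $0$. So for small $t>0$ there are $x_t\in Z\subset S$ with $\pi F(x_t)=te$ and $x_t\to0$. The vectors $F(x_t)-te$ lie in $Y^\perp$, tend to $0$, and are nonzero by (4). A limit of their normalizations belongs to $\Gamma\setminus Y$.

(i) If $y\in Y$, every multiplier annihilates $y$, and we may replace $y$ by an element of $\Gamma\setminus Y$. Assume therefore that $y\notin Y$.

Suppose first that (O) holds and $s\ge s_h+2$. The set $K_0$ is open in $\mathbb R^m\times\mathbb R^k\times\{0\}$, whose image in $\mathbb R^p/Y$ has dimension $s-s_h\ge2$. Hence there is $e\in K_0$ such that $e,y$ are independent modulo $Y$. Choose a linear functional $w$ vanishing on $Y$ with $w(e)=w(y)=1$. For $u\in Z$,
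$$w(\nabla F(x)u)=w\big((\nabla F(x)-\nabla F(0))u\big).$$
So (5) holds with the Osgood function $|w|\omega$, and Lemma 3.2 applies.

In the remaining case, choose $e\in K_0$ with $y-e\notin Y$. This is possible because $y-e$ and $y-2e$ cannot both lie in $Y$. Apply Lemma 3.2 to the map $(F,0)$, the cone $K\times\mathbb R$, and the vectors $(e,1)$ and $(y,1)$, taking for $w$ the last coordinate. The two vectors are independent modulo $Y\times\{0\}$, and (5) is trivial. The space $E$ is unchanged, while the corank is now $s+1$. The resulting multiplier is polar to $K\times\mathbb R$, so it has the form $(\lambda,0)$. Then $\lambda\in\Lambda_{s-1}$ and $\langle\lambda,y\rangle\ge0$.

(ii) Let $x_i=t_iu+\frac12t_i^2v+o(t_i^2)\in S$, and put $d=\nabla F(0)u\in K$. Since $F$ is $C^1$,
$$F(x_i)=F(t_iu)+\tfrac12t_i^2\nabla F(0)v+o(t_i^2).$$
Choose $\sigma_i\downarrow0$ so that $F_{\sigma_i}$ is within $t_i^3$ of $F$ in the $C^1$ norm near $0$. Taylor's formula for $F_{\sigma_i}$ gives
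$$F(x_i)-t_id=\tfrac12t_i^2\big(\nabla F(0)v+M_i(u,u)+o(1)\big),\qquad M_i=2\int_0^1(1-\xi)\nabla^2F_{\sigma_i}(\xi t_iu)\,d\xi.$$
Apply (C) to $M_i$. In the bounded case, put $\alpha_i=t_i^2/2$ and $y=\nabla F(0)v+M(u,u)$. In the unbounded case, put $\alpha_i=t_i^2|M_i|/2$ and $y=M_*(u,u)$. In both cases $(F(x_i)-t_id)/\alpha_i\to y$.

We claim that $y+Nd\in\Gamma$ for every $N>0$. If $y=0$, this follows from $F(x_i)/t_i\to d$. If $y\ne0$, then $\alpha_i=o(t_i)$, and we use $b_i=(t_i-N\alpha_i)d$, which lies in $K$ for large $i$.

By (i) there is $\lambda_N\in\Lambda_j$ with
$$\langle\lambda_N,y\rangle\ge-N\langle\lambda_N,d\rangle\ge0.$$
A cluster point $\lambda\in\Lambda_j$ as $N\to\infty$ satisfies $\langle\lambda,y\rangle\ge0$ and $\langle\lambda,d\rangle=0$. □

## 4. Consequences

We first return to the problem of [9, Theorem 3.1], in which $k=l=0$.

**Corollary 4.1.** *Let $x_0$ be a local weakly efficient solution for a $C^1$ map $f$ on $S$. Let $\partial^2f$ be an approximate Hessian map, upper semicontinuous at $x_0$, and let $j$ be as in Theorem 3.1. For every $(u,v)\in T_2(S,x_0)$ with $\nabla f(x_0)u\in-C$, there is $\lambda\in\Lambda_j$ such that $\langle\lambda,\nabla f(x_0)u\rangle=0$ and either*
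$$\langle\lambda,\nabla f(x_0)v+M(u,u)\rangle\ge0\quad\text{for some }M\in\overline{\rm co}\,\partial^2f(x_0),$$
*or*
$$\langle\lambda,M_*(u,u)\rangle\ge0\quad\text{for some }M_*\in({\rm co}\,\partial^2f(x_0))_\infty\setminus\{0\}.$$

*Proof.* Combine Theorem 3.1(ii) with Proposition 2.1. □

If $\nabla f(x_0)u\notin-C$, then some unit $\lambda\in C'$ has $\langle\lambda,\nabla f(x_0)u\rangle>0$. Hence the choice $Z=\{0\}$ already gives every assertion of [9, Theorem 3.1]. Since $\lambda$ may depend on $(u,v)$, the assertion made there for polyhedral $C$ needs no polyhedrality. A nonzero $Z$ adds the restrictions on the multiplier.

In corank at most two, the multiplier and the matrix can be fixed for all directions in the kernel.

**Corollary 4.2.** *Let $x_0$ be a local weakly efficient solution of* (CP) *with $S=Z=\mathbb R^n$ and $C^1$ data satisfying* (O). *Suppose that $\nabla h(x_0)$ is surjective and $s\le2$. Then $\Lambda_0\neq\emptyset$. In particular, there are one $\lambda\in\Lambda$ and one $M\in\mathcal H\cup(\mathcal H^\infty\setminus\{0\})$ with*
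$$\langle\lambda,M(u,u)\rangle\ge0\qquad\text{for all }u\in\ker\nabla F(x_0).$$
*The two rank assumptions hold if $m=2$ and the active constraint gradients are linearly independent. In that case the objective component of $\lambda$ is nonzero.*

*Proof.* Here $s_h=0$, so $j=0$ for both $s=1$ and $s=2$. Apply Theorem 3.1(i) and (3). If $m=2$, linear independence gives $\dim Y\ge k+l=p-2$. It also excludes multipliers whose objective component vanishes. □

## 5. Examples

All problems in this section are unconstrained, with $Z=\mathbb R^n$, $x_0=0$ and $\nabla f(0)=0$. Thus $E=\mathbb R^n$ and $s=m$.

**Example 5.1.** Theorem 3.1 can reject a point which the rule of [9] accepts. Take $C=\mathbb R^2_+$ and, on $\mathbb R^2$,
$$f_1(x)=-|x|^2+x_1x_2\log|x|,\qquad f_2(x)=-|x|^2-x_1x_2\log|x|,$$
with $f(0)=0$. The gradient is not Lipschitz, but (O) holds with a multiple of $r\log(1/r)$.

Let $J$ be the Hessian of $x_1x_2$. Then $\nabla^2f(x)=(J,-J)\log|x|+O(1)$, so $(-J,J)\in\mathcal H^\infty$. The multiplier $(1,1)/\sqrt2$ annihilates this matrix. By Proposition 2.1, the conditions of [9, Theorem 3.1] hold in every direction, for every approximate Hessian map upper semicontinuous at $0$.

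On the other hand, $-6\le\Delta f_i\le-2$, and the same bounds hold after mollification. Taking traces in (2) shows that $\Lambda_0=\emptyset$. Hence $0$ is not a local weakly efficient solution.

**Example 5.2.** The bound $s-2$ cannot be lowered, even for $C^{1,1}$ data. For $s\ge3$, let
$$f(x)=(-|x|^2,|x|x),\quad x\in\mathbb R^{s-1},\qquad C=\{(y_0,y'):y_0\ge|y'|\}.$$
The values of $f$ lie on the boundary of $-C$, so $0$ is weakly efficient. For $\lambda=(\lambda_0,a)$ and $\hat x=x/|x|$, the Hessian of $\langle\lambda,f\rangle$ at $x\ne0$ is
$$-2\lambda_0I+a\hat x^T+\hat xa^T+\langle a,\hat x\rangle(I-\hat x\hat x^T).$$
Consider any two-dimensional subspace, and let $\xi\in[0,1]$ be the length of the projection of $\hat x$ onto it. The trace of the Hessian on this subspace is at most
$$-4\lambda_0+|a|(2\xi+2-\xi^2)\le-4\lambda_0+3|a|.$$
This bound survives mollification. It is at most $-\frac12$ for $\lambda$ near $\Lambda$, because $\lambda_0\ge|a|$ on $\Lambda$. Thus (2) forces $\dim\Pi\le1$, and $\Lambda_{s-3}=\emptyset$.

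The last construction shows that, among concave moduli, Osgood's condition is exactly what Theorem 3.1 needs.

**Theorem 5.3.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing and concave, with $\int_0^1dr/\omega(r)<\infty$. Take $C=\mathbb R^2_+$. There is a $C^1$ map $f=(f_1,f_2)$ on a disc about $0\in\mathbb R^2$ such that:*

(a) *$f(0)=0$, $\nabla f(0)=0$, and $|\nabla f(x)|\le\omega(|x|)$ for $x\ne0$;*

(b) *$\max\{f_1,f_2\}\ge0$, so that $0$ is weakly efficient;*

(c) *for some $c>0$ and all $\lambda$ in a neighborhood of $\Lambda$, $\Delta\langle\lambda,f\rangle\le-c$ in the sense of distributions.*

*Consequently $s=2$ and $\Lambda_0=\emptyset$.*

*Proof.* We divide a punctured disc into two spiral regions and make one objective nonnegative on each. We use polar coordinates $(r,\theta)$ and put $t=\log(1/r)$. All asymptotic statements refer to $t\to\infty$.

*Step 1: regularizing the modulus.* The function $a(t)=e^{-t}/\omega(e^{-t})$ is nonincreasing by concavity, and it is integrable on $[0,\infty)$. Hence the numbers $a_i=2^ia(2^i)$, $i\ge0$, are summable. Define
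$$T(t)=\sum_{i\ge0}\frac{a_i2^i}{t+2^i},\qquad\frac1{L(t)}=-T'(t)=\sum_{i\ge0}\frac{a_i2^i}{(t+2^i)^2}.$$
Then $T\to0$ and $L\to\infty$. The term $i=0$ gives $L=O(t^2)$. For $2^i\le t\le2^{i+1}$, the $i$th term gives $1/L(t)\ge a(t)/9$. Thus
$$rL(t)\le9\,\omega(r)\qquad(t\ge1).\tag{10}$$
Termwise differentiation shows that $L'>0$ and that the $i$th derivative of $\log L$ is $O(t^{-i})$ for $i=1,2,3$. For large $t$, put $\beta=(1-L'/L)^{1/2}$. Then $\beta<1$, $\beta\to1$, $\beta'=O(t^{-2})$ and $\beta''=O(t^{-3})$.

*Step 2: functions on a spiral region.* Let $B$ be a primitive of $\beta$, and put $\varphi=\theta-B(t)$. In the coordinates $(t,\varphi)$,
$$\Delta=r^{-2}(D^2+\partial_\varphi^2),\qquad D=\partial_t-\beta\partial_\varphi.$$
The estimates below are uniform for $\varphi\in I=[-\frac14,\pi+\frac14]$. Put
$$H=r^2Le^{-\beta\varphi}\sin\varphi={\rm Im}\,e^W,\qquad W=-2t+\log L+(\mathrm i-\beta)\varphi.$$
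We have
$$\partial_\varphi W=\mathrm i-\beta,\qquad DW=\mathrm i(\mathrm i-\beta)-\beta'\varphi,\qquad D^2W=O(t^{-2}).$$
It follows that
$$\Delta H=O(L/t^2)=O(1),\qquad DH=r^2L\big(-e^{-\varphi}(\sin\varphi+\cos\varphi)+o(1)\big).$$
Since $T\to0$, $T'=-1/L$ and $T''=O(1/(tL))$, we obtain
$$\Delta(TH)=2e^{-\varphi}(\sin\varphi+\cos\varphi)+o(1).$$
For any smooth function $X(\varphi)$ we also have
$$\Delta(r^2e^{-\varphi}X)=2e^{-\varphi}(X''+X)+o(1).$$
Therefore the function
$$U=r^2e^{-\varphi}\big(\tfrac32\varphi\sin\varphi-\sin^2\varphi\big)-3TH$$
satisfies $U=o(1)H$ and
$$\Delta U=-2e^{-\varphi}(2+3\sin\varphi-3\sin^2\varphi)+o(1).$$
The expression in parentheses exceeds $1$ on $I$.

Put $\kappa=2e^\pi$, $P=H+NU$ and $Q=-\kappa H+NU$. For a sufficiently large constant $N$ and all large $t$,
$$\Delta P\le-5,\qquad\Delta Q\le-5,\qquad P=(1+o(1))H,\qquad Q=(-\kappa+o(1))H.\tag{11}$$

*Step 3: gluing.* Define a function $b_0$, $2\pi$-periodic in $\varphi$, by
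$$b_0=P(t,\varphi)\quad(0\le\varphi\le\pi),\qquad b_0=Q(t,\varphi-\pi)\quad(\pi\le\varphi\le2\pi).$$
Put $\tilde Q=Q(t,\varphi-\pi)$ on the strip $|\varphi-\pi|\le\frac14$, and $\tilde Q=Q(t,\varphi+\pi)$ on the strip $|\varphi|\le\frac14$. On these strips,
$$\tilde Q=(\kappa e^{\pm\beta\pi}+o(1))H(t,\varphi),\qquad\kappa e^{\pm\beta\pi}\ge2.$$
So for large $t$, the difference $\tilde Q-P$ equals $H$ times a factor at least $\frac12$. Hence $b_0=\min\{P,\tilde Q\}$ on both strips.

Choose a smooth convex function $\chi$ with $\chi(\xi)=|\xi|$ for $|\xi|\ge1$. For $y_3>0$, put
$$\mathfrak m(y_1,y_2,y_3)=\frac{y_1+y_2}2-y_3\,\chi\Big(\frac{y_1-y_2}{2y_3}\Big).$$
This function is concave and has bounded gradient. Its first two partial derivatives are nonnegative with sum one, and the third is nonpositive. Moreover, $\mathfrak m\ge\min\{y_1,y_2\}-y_3$, and $\mathfrak m=\min\{y_1,y_2\}$ when $|y_1-y_2|\ge2y_3$.

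Set $b=\mathfrak m(P,\tilde Q,r^2)+r^2$ on the two strips, and $b=b_0+r^2$ elsewhere. Since $L\to\infty$, we have $|P-\tilde Q|\ge2r^2$ near the edges of the strips for large $t$. Thus $b$ is smooth on a small punctured disc, and $b\ge b_0$. The properties of $\mathfrak m$, together with (11) and $\Delta r^2=4$, give
$$\Delta b\le-1.$$
Also $b=O(r^2L)$ and $\nabla b=O(rL)$. Hence $b$ extends to a $C^1$ function with $b(0)=0$ and $\nabla b(0)=0$. Green's formula outside shrinking discs shows that $\Delta b\le-1$ holds across $0$ in the sense of distributions.

*Step 4: the objectives.* Let $\eta=1/(2\kappa)$, and put
$$f_1(x)=b(x)+\eta\,b(-x),\qquad f_2(x)=f_1(-x).$$
The map $x\mapsto-x$ shifts $\varphi$ by $\pi$. For $0\le\varphi\le\pi$, (11) gives
$$f_1\ge P+\eta Q=(\tfrac12+o(1))H\ge0.$$
By symmetry, $f_2\ge0$ for $\pi\le\varphi\le2\pi$. This proves (b).

Next,
$$\langle\lambda,f(x)\rangle=(\lambda_1+\eta\lambda_2)\,b(x)+(\lambda_2+\eta\lambda_1)\,b(-x).$$
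Both coefficients are at least $\eta/2$ for $\lambda$ near $\Lambda$, which proves (c). By (10), multiplying $f$ by a small positive constant gives (a).

Finally, (c) is preserved by mollification. Taking traces shows that (2) cannot hold with $\Pi_i=\mathbb R^2$, so $\Lambda_0=\emptyset$. □

In this example no $\lambda\in\Lambda$ and $M\in\mathcal H$ satisfy (3) on the whole plane. The example does not exclude (3) with a matrix from $\mathcal H^\infty\setminus\{0\}$. We have not determined whether that weaker form of Corollary 4.2 remains true without (O).
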